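# A Direct Proof of Practical Prescribed-Time Seeking of a Repulsive Source by a Unicycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Todorovski and Krstic showed that a unicycle without position measurements can reach a small neighborhood of a source within a prescribed time. Their theorem is semiglobal and practical. It concerns a $\mathcal C^2$ field whose decay and gradient are comparable to the powers $2\kappa$ and $2\kappa-1$ of the distance to the source, with either no drift or, when $\kappa=1$, a drift linear in the gradient. Their proof rests on the singularly perturbed Lie bracket averaging theorem. We give a short proof that uses no averaging or singular perturbation theorem. We exhibit a point next to the vehicle that follows the gradient, up to the drift and a small error, and evaluate the field there. The argument covers every continuous drift bounded by a multiple of the $\kappa$-th power of the distance. It also gives the explicit condition $\mu\le\omega^{-3/2}$ between the filter time constant and the sufficiently large turning frequency.

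## 1. Introduction

A source seeking vehicle must find the maximum of an unknown field from the values it measures along its own path. One way to do so is to drive in small, fast circles and to turn more slowly whenever the signal is rising. The circles then migrate uphill. Todorovski and Krstic [13] accelerate this motion by a gain that blows up at a chosen terminal time. They prove that the resulting prescribed-time (PT) Seeker arrives near the source by that time, even if the source repels the vehicle. This paper gives an elementary proof of their main result, [13, Theorem 2].

*1.1. Motivation:* The proof in [13] derives a boundary layer model, a reduced model and a Lie bracket system, and proves stability of the last. It then returns to the vehicle through a general theorem of Dürr et al. [3, 4], which carries all of the approximation work. The PT Seeker has a scalar linear filter and moves in the plane, so one may expect to control the errors by a direct calculation. We show that a few lines suffice.

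*1.2. Literature review:* The steering mechanism is due to Scheinker and Krstić [10]. Its realization through the angular velocity was analyzed by Dürr et al. [4], building on Lie bracket approximations [5], and a related scheme was analyzed by Scheinker [9] with weak limits. The PT version [13] combines it with the unbounded gains of Song et al. [12] and the temporal transformations of Krishnamurthy et al. [6]. Later designs, such as those of Yilmaz et al. [14], change the controller to remove the residual error. We know of no proof of [13, Theorem 2] other than the original one.

Our argument has several antecedents. Removing oscillations by a near-identity change of variables is classical in averaging [8]. The closest work in method is that of Abdelgalil and Poveda [2], who combine a general second-order transformation with a Lyapunov function for periodic systems without a singularly perturbed filter. Abdelgalil et al. [1] treat such a filter by tying its time constant to the frequency and comparing trajectories. The center of a vehicle's turning circle is a standard coordinate in collective motion [11], as is the guiding center for charged particles [7]. From [13] we take the time dilation, the observation that the heading plus a multiple of the filter state rotates uniformly, and the use of the field as a Lyapunov function.

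*1.3. Contribution:* We use a single explicit correction of the position, formula (11), along the solutions of the actual closed loop, with the filter and the drift in place. Its derivative follows from the product rule, and one scalar differential inequality then proves both cases of [13, Theorem 2] together. Apart from calculus, we use only local existence and continuation of solutions of differential equations. The same inequality gives practical boundedness and attractivity under bounded nonvanishing drifts, which [13] treats for the averaged model.

*1.4. Organization and notation:* Sections 2–4 recall the time dilation, the model and the controller. Section 5 contains the results and their proofs, and Section 6 comments on them. The stability notion is defined in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $h(\theta)=[\cos\theta,\ \sin\theta]^\top$.

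## 2. Preliminaries

Fix a horizon $T>0$ and an initial time $t_0\ge0$, and let $\nu=1-(t-t_0)/T$. The dilated time $s=(t-t_0)/\nu$ runs through $[0,\infty)$ as $t$ runs through $[t_0,t_0+T)$. Conversely,

$$
t=t_0+\frac{s}{1+s/T},\qquad \rho:=\frac{\mathrm dt}{\mathrm ds}=\frac1{(1+s/T)^2}=\nu^2\in(0,1].\tag{1}
$$

A dot denotes $\mathrm d/\mathrm dt$ and a prime denotes $\mathrm d/\mathrm ds$.

## 3. Problem Statement

The vehicle has position $x\in\mathbb R^2$, heading $\theta\in\mathbb R$ and measurement $y$, and obeys

$$
\dot x=f(t,x)+u_1h(\theta),\qquad \dot\theta=u_2,\qquad y=F(x).\tag{2}
$$

The field $F$ and the drift $f$ are unknown. The condition on the field is that of [13].

**Assumption 1.** The field $F:\mathbb R^2\to\mathbb R$ is of class $\mathcal C^2$. There are a source $x^*$, an integer $\kappa\ge1$ and constants $a_1,a_2,b_1,b_2>0$ such that, for all $x$,

$$
\begin{aligned}
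a_2\|x-x^*\|^{2\kappa}&\le F(x^*)-F(x)\le a_1\|x-x^*\|^{2\kappa},\\
b_1\|x-x^*\|^{2\kappa-1}&\le\|\nabla F(x)\|\le b_2\|x-x^*\|^{2\kappa-1}.
\end{aligned}\tag{3}
$$

**Assumption 2.** The drift $f$ is continuous on $[t_0,t_0+T)\times\mathbb R^2$. With a constant $A\ge0$ or $D\ge0$ independent of $t_0$, it is

- **A.** vanishing, with $\|f(t,x)\|\le A\|x-x^*\|^\kappa$, or
- **B.** possibly nonvanishing, with $\|f(t,x)\|\le D$.

The task is to bring $x$ close to $x^*$ before time $t_0+T$, using only $y$.

## 4. PT Source Seeking Design

The PT Seeker of [13], with parameters $k,\omega,\mu>0$ and filter state $z\in\mathbb R$, is

$$
u_1=\frac{\sqrt\omega}{\nu^2},\qquad u_2=\frac1{\nu^2}\Big(\omega-\frac k\mu(y-z)\Big),\qquad \dot z=\frac{y-z}{\mu\nu^2}.\tag{4}
$$

By (1), the closed loop in dilated time is

$$
x'=\rho f(t,x)+\sqrt\omega\,h(\theta),\qquad \theta'=\omega-kz',\qquad \mu z'=y-z.\tag{5}
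$$

Its initial state is denoted by $(x_0,\theta_0,z_0)$. Solutions are understood to be maximal.

## 5. PT Convergence Analysis

**Theorem 1 (PT seeking under vanishing drift).** *Let Assumptions 1 and 2.A hold, fix any $k,T>0$, and set*

$$
L=\frac{2A^2}{ka_2},\qquad \Lambda=\Big(\frac{a_1}{a_2}e^{LT}\Big)^{1/(2\kappa)}\ge1 .
$$

*For all $0<\eta\le\delta$ there are $S,\omega_0>0$ with the following property. If $\omega>\omega_0$ and $0<\mu\le\omega^{-3/2}$, then for all $t_0$ and $\theta_0$, every solution of (2), (4) with $\|x_0-x^*\|\le\delta$ and $|F(x_0)-z_0|\le\delta$ exists on $[t_0,t_0+T)$ and satisfies*

$$
\|x-x^*\|\le3\Lambda\delta\quad\text{for } s\ge0,\qquad \|x-x^*\|\le2\Lambda\eta\quad\text{for } s\ge S,\tag{6}
$$

$$
|y-z|\le\delta e^{-s/\mu}+\eta\quad\text{for } s\ge0.\tag{7}
$$

*Consequently, $x^*$ is FxT-sSPUAS in the sense of the Appendix. This applies in particular when*

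- *i. $f\equiv0$, or*
- *ii. $f=E\nabla F(x)$ for an arbitrary $E\in\mathbb R^{2\times2}$, and $\kappa=1$.*

The last assertion, in cases i and ii, is [13, Theorem 2].

**Proposition 1 (PT seeking under nonvanishing drift).** *Let Assumptions 1 and 2.B hold, fix any $k,T>0$, and set $\Lambda=(a_1/a_2)^{1/(2\kappa)}$. The existence statement and the estimates (6), (7) of Theorem 1 remain valid, provided that $\delta^{2\kappa-1}\ge4D/(kb_1)$. Consequently, the boundedness and attractivity properties in the Appendix hold.*

**Proof of Theorem 1.** Cases i and ii satisfy Assumption 2.A with $A=0$ and $A=b_2\|E\|$, respectively, so it suffices to prove the general statement.

Translate so that $x^*=0$. Take $\omega\ge1$ and put $\varepsilon=\omega^{-1/2}$, so that $\varepsilon\le1$ and $\mu\le\varepsilon^3$. Let $J=[0,s^*)$ be the largest interval on which the solution exists and $\|x\|<4\Lambda\delta$. All estimates are made for $s\in J$, and Step 3 shows that $s^*=\infty$.

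The symbol $O(\varepsilon^j)$ denotes a quantity of norm at most $C\varepsilon^j$, where $C$ depends only on $F,A,k,T,\delta$ and the constants in (3). Thus $f(t,x)$, $\nabla F(x)$ and $\nabla^2F(x)$ are $O(1)$.

**Step 1.** *The filter.* By (5), both $x'$ and $y'=\nabla F(x)^\top x'$ are $O(\varepsilon^{-1})$. Solving the linear equation $(y-z)'=-(y-z)/\mu+y'$ gives

$$
|y-z|\le\delta e^{-s/\mu}+\mu\sup_J|y'|=\delta e^{-s/\mu}+O(\varepsilon^2).\tag{8}
$$

For $s\ge\varepsilon^2$ we have $e^{-s/\mu}\le e^{-1/\varepsilon}\le2\varepsilon^2$. Hence the filter settles before the vehicle has moved appreciably:

$$
x=x_0+O(\varepsilon)\quad\text{for } s\le\varepsilon^2,\qquad y-z=O(\varepsilon^2)\quad\text{for } s\ge\varepsilon^2.\tag{9}
$$

**Step 2.** *A point that climbs the gradient.* Let $s\ge\varepsilon^2$, and define

$$
\phi=\theta-k(y-z),\qquad v=h(\phi),\qquad n=h(\phi+\pi/2),\qquad g=\nabla F(x).
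$$

The vectors $v,n$ are orthonormal, with $v'=\phi'n$ and $n'=-\phi'v$. By (5), $\phi'=\varepsilon^{-2}-kg^\top x'$ exactly, and by (9), $h(\theta)=v+O(\varepsilon^2)$. Therefore

$$
x'=\rho f+\varepsilon^{-1}v+O(\varepsilon),\qquad \varepsilon^2\phi'=1-k\varepsilon\,g^\top v+O(\varepsilon^2),\tag{10}
$$

where $f$ is always evaluated at $(t,x)$. Consider the point

$$
\boxed{\ \xi=x+rn,\qquad r=\varepsilon\Big(1+\frac k2\,\varepsilon\,g^\top v\Big).\ }\tag{11}
$$

By (10),

$$
\begin{aligned}
r\phi'&=\varepsilon^{-1}-\frac k2\,g^\top v+O(\varepsilon),\\
r'&=\frac k2\,\varepsilon^2\big(\phi'\,g^\top n+v^\top\nabla^2F(x)\,x'\big)=\frac k2\,g^\top n+O(\varepsilon).
\end{aligned}
$$

In $\xi'=x'-r\phi'v+r'n$, the terms $\varepsilon^{-1}v$ cancel and leave

$$
\xi'=\rho f+\frac k2\big[(g^\top v)v+(g^\top n)n\big]+O(\varepsilon).
$$

The bracket equals $g$. Since $\xi-x=O(\varepsilon)$ and $\nabla F$ is Lipschitz on bounded sets,

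$$
\xi'=\rho f+\frac k2\nabla F(\xi)+O(\varepsilon).\tag{12}
$$

**Step 3.** *The Lyapunov estimate.* Let $V=F(0)-F(\xi)$. Use (12), Young's inequality $|p^\top q|\le\frac k4\|p\|^2+\frac1k\|q\|^2$ with $p=\nabla F(\xi)$ and $q=\rho f+O(\varepsilon)$, and then (3) and $\rho^2\le\rho$. This gives

$$
V'\le-\frac{kb_1^2}4\|\xi\|^{4\kappa-2}+\frac2k\,\rho\|f\|^2+O(\varepsilon^2).\tag{13}
$$

By Assumption 2.A and (3),

$$
\frac2k\|f\|^2\le\frac{2A^2}k\|\xi\|^{2\kappa}+O(\varepsilon)\le LV+O(\varepsilon).
$$

Because $t'=\rho$, the term $L\rho V$ is removed by passing to $W=e^{-L(t-t_0)}V/a_1$. The exponential factor lies in $[e^{-LT},1]$. With $c=kb_1^2e^{-LT}/(4a_1)$, we obtain

$$
(\|\xi\|/\Lambda)^{2\kappa}\le W\le\|\xi\|^{2\kappa},\qquad W'\le-c\|\xi\|^{4\kappa-2}+O(\varepsilon).\tag{14}
$$

Put $\gamma=c\eta^{4\kappa-2}/2$. Choose $\omega_0\ge1$ so large that, for $\omega>\omega_0$, the $O$-term in (14) is at most $\gamma$, while $\xi-x$ and the $O$-terms in (8) and (9) have norm at most $\eta/2$. Then (7) holds on $J$, $\|x\|\le2\delta$ for $s\le\varepsilon^2$, and $\|\xi\|\le2\delta$ at $s=\varepsilon^2$.

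By (14), $W'\le-\gamma$ whenever $W\ge\eta^{2\kappa}$. So $W$ decreases at rate at least $\gamma$ above this level and cannot cross it upward:

$$
W(s)\le\max\big\{\eta^{2\kappa},\ (2\delta)^{2\kappa}-\gamma(s-\varepsilon^2)\big\},\qquad s\ge\varepsilon^2.
$$

Since $\|x\|\le\Lambda W^{1/(2\kappa)}+\eta/2$, this proves (6) on $J$ with $S=1+(2\delta)^{2\kappa}/\gamma$.

If $s^*$ were finite, then $x$, $z$ and $\theta=\theta_0+\omega s-k(z-z_0)$ would be bounded on $J$, with $\|x\|\le3\Lambda\delta$. The solution would then continue beyond $s^*$ with $\|x\|<4\Lambda\delta$, contrary to the choice of $J$. Hence $s^*=\infty$.

**Step 4.** *The three properties in the Appendix.* Each is an instance of (6) and (7).

- For stability, take $\delta_x=\delta_z=\delta=\eta=\min\{\eta_x,\eta_z\}/(4\Lambda)$ and $\mu_0=\omega^{-3/2}$.
- For boundedness, take $\delta=\eta=\max\{\delta_x,\delta_z\}$, $\eta_x=\eta_z=4\Lambda\delta$ and $\mu_0=\omega^{-3/2}$.
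- For attractivity, take $\delta=\max\{\delta_x,\delta_z\}$, $\eta=\min\{\delta,\eta_x,\eta_z\}/(4\Lambda)$ and $\tau_f=T/2$. Choose $\mu_0\le\omega^{-3/2}$ so small that $\tau_f/\mu_0\ge\max\{S,\ln(\delta/\eta)\}$. Then $\|x\|\le2\Lambda\eta<\eta_x$ for $s\ge\tau_f/\mu$, and $|y-z|\le2\eta<\eta_z$ for $s\ge\tau_f$. By (1), these are the required time intervals.

Q.E.D.

**Proof of Proposition 1.** The derivation of (8)–(13) used only a bound on $f$ along the solution, so it remains valid with constants depending on $D$ in place of $A$. Define $W,c,\gamma$ as above with $L=0$, and let $B=2D^2/(ka_1)$. The bounds on $W$ in (14) still hold, and (13) gives

$$
W'\le-c\|\xi\|^{4\kappa-2}+B\rho+O(\varepsilon^2).
$$

Choose $\omega_0$ as before, and also so that this $O$-term is at most $\gamma/2$.

The condition on $\delta$ says that $B\le c\delta^{4\kappa-2}/2$. Hence $W'<0$ whenever $W\ge\delta^{2\kappa}$, so $W\le(2\delta)^{2\kappa}$ for all $s\ge\varepsilon^2$ in $J$. As in Step 3, we get (7), the first bound in (6), and $s^*=\infty$.

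Next, fix $s_1\ge1$ with $B\rho(s_1)\le\gamma/2$. For $s\ge s_1$ we have $W'\le-\gamma$ whenever $W\ge\eta^{2\kappa}$. This gives the second bound in (6) with $S=s_1+(2\delta)^{2\kappa}/\gamma$. Boundedness and attractivity follow as in Step 4, where $\delta$ may be taken larger than $\max\{\delta_x,\delta_z\}$. Q.E.D.

## 6. Discussion on PT Source Seeking

*6.1. The choice of $\xi$:* Ignore the drift and the small remainders. The nominal turning center $x+\varepsilon n$ moves with velocity $k(g^\top v)v$, so it responds to the component of the gradient along the heading. The instantaneous turning center $x+\varepsilon(1+k\varepsilon g^\top v)n$ moves with velocity $k(g^\top n)n$, so it responds to the perpendicular component. The point $\xi$ is their midpoint. It responds to the whole gradient at every instant, which is why no average over a period is needed. We also never have to invert the change of variables or compare two trajectories.

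*6.2. Settling time:* The definition in the Appendix allows the position to settle as late as $s=\tau_f/\mu$, which grows as $\mu\to0$. Estimate (6) is stronger, because $S$ depends on neither $\omega$ nor $\mu$. With $S_1=\max\{S,\ln(\delta/\eta)\}$, the position has settled for $s\ge S_1$ and the filter for $s\ge\mu S_1$. Thus we also recover the infinite-horizon attractivity in the fast time $s/\mu$, the time scale in which [13] applies the theorem of [3, 4].

*6.3. Scope:* As in [13], $\omega_0$ depends on the initial region and on the desired accuracy, and the results concern the unclipped gain $\nu^{-2}$. Gradient drifts $E\nabla F$ with $\kappa\ge2$ are covered neither by [13, Theorem 2] nor, in general, by Assumption 2.A. For nonvanishing drifts, Proposition 1 asserts boundedness and attractivity of the actual closed loop, but not stability.

## 7. Conclusion

Under the field and drift hypotheses of [13, Theorem 2], semiglobal practical stability of the PT Seeker follows from a linear filter estimate, the derivative of the point (11), and one Lyapunov inequality. A repulsive drift costs only the factor $e^{LT}$, which is finite because the drift acts for a finite physical time.

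## Appendix

The following restates [13, Definitions 1–4] for the closed loop (2), (4), the set $\{x^*\}$ and the quasi-steady state $z=F(x)$.

Say that a statement holds *for tuned parameters* if there is $\omega_0>0$ such that, for every $\omega>\omega_0$, there is $\mu_0>0$ for which it holds for all $\mu\in(0,\mu_0)$, all $t_0\ge0$ and all $\theta_0$. For positive numbers $\delta_x,\delta_z,\eta_x,\eta_z$, consider the conditions

$$
\|x_0-x^*\|<\delta_x,\qquad |z_0-F(x_0)|<\delta_z,\tag{15}
$$

$$
\|x(t)-x^*\|<\eta_x,\qquad |z(t)-F(x(t))|<\eta_z.\tag{16}
$$

**Definition.** The source $x^*$ is *fixed-time singularly semi-globally practically uniformly asymptotically stable* (FxT-sSPUAS) if the following three properties hold for every $T>0$.

1. *Stability.* For all $\eta_x,\eta_z$ there are $\delta_x,\delta_z$ such that, for tuned parameters, (15) implies (16) on $[t_0,t_0+T)$.

2. *Boundedness.* For all $\delta_x,\delta_z$ there are $\eta_x,\eta_z$ such that, for tuned parameters, (15) implies (16) on $[t_0,t_0+T)$.

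3. *Attractivity.* For all $\delta_x,\delta_z,\eta_x,\eta_z$ there is $\tau_f\in[0,T)$ such that, for tuned parameters, (15) implies the first and the second inequality in (16) on, respectively,

$$
\Big[t_0+\frac{\tau_f/\mu}{1+\tau_f/(\mu T)},\ t_0+T\Big)\qquad\text{and}\qquad\Big[t_0+\frac{\tau_f}{1+\tau_f/T},\ t_0+T\Big).
$$
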